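# How much of the Gehan loss can independent noise variables explain?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Submodels of the censored linear model are often compared through the Gehan loss. We ask how far pure noise can lower this loss. Take any fixed data set whose uncensored fraction is bounded away from zero, and add sub-Gaussian variables generated independently of it. For models that are small relative to the sample size, the relative reduction in loss is at most $\chi^2/(2n^*)$, up to a factor arbitrarily close to one and a remainder of explicit order. Here $\chi^2$ is a score statistic and $n^*$ is a simple function of the risk-set sizes. No model is assumed for the outcomes or the censoring, and the constant is sharp. Consequently, generalized cross-validation with one degree of freedom per variable admits a given noise variable with limiting probability at most 0.0544 when nothing is censored. We find the exact worst case at every censoring rate (0.31 at 40% censoring), a correction that restores the bound 0.0544, and the critical BIC-type penalty for excluding many noise variables. The bounds fail if the noise variable may affect censoring.

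KEY WORDS: Accelerated failure time model; Effective sample size; False selection; Generalized cross-validation; Pseudo variables; Rank regression.

## 1 Introduction

A criterion for variable selection must charge each new variable more than that variable could gain by chance. In least squares the gain is easy to describe. Adding $s$ independent normal variables to a small model lowers the norm of the residuals by a fraction of about $\chi^2_s/(2n)$, whatever the response vector is. This is why generalized cross-validation (GCV; Craven and Wahba, 1979) can be used without knowing the error distribution. It also shows that GCV admits a given noise variable with limiting probability $\mathrm{pr}(\chi_1^2>2)=0.157$; see Wang, Li and Tsai (2007) for the consequences in penalized regression.

For censored outcomes, consider the linear model

$$Y_i=\boldsymbol\beta^T\mathbf X_i+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

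where $\mathbf X_i$ has dimension $d$ and one observes $Z_i=\min(Y_i,C_i)$ and $\Delta_i=I(Y_i\le C_i)$. The usual replacement for the residual norm is the convex loss whose gradient is the Gehan statistic (Gehan, 1965; Fygenson and Ritov, 1994). Penalized versions have been studied by Johnson (2008), Cai, Huang and Tian (2009), and Suder and Molstad (2022), among others.

Johnson (2008) gave two rules for deciding how many variables to keep. The first puts the Gehan loss in the numerator of GCV and retains the least squares denominator. The second, following Wu, Boos and Stefanski (2007), adds artificial noise variables and counts how many are selected. Reading the two together suggests a question. How much of the Gehan loss can noise variables explain, and hence how often does the first rule select them?

Existing theory answers this one distribution at a time. Without censoring, the loss is the Wilcoxon dispersion of Jaeckel (1972). Its reduction is asymptotically chi-squared after division by a functional of the error density (McKean and Hettmansperger, 1976). With censoring, the expansions of Tsiatis (1990) and Ying (1993) involve the censoring distribution as well. BIC-type criteria for rank regression were studied by Wang and Li (2009) and, in high dimensions, by Wang et al. (2020), Zhou, Wang and Zou (2024), and Zhang, Zhu and Yang (2026). These papers cover underfitting and more general designs than ours. However, they concern uncensored outcomes in a correct linear model, and the high-dimensional penalties carry a diverging factor such as $\log\log n$. For the Cox model, Volinsky and Raftery (2000) used the number of events as the sample size in BIC. More recent calibrations use pivotal quantities (van Cutsem and Sardy, 2025) or dummy variables (Mehler, Koka and Muma, 2026).

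In this paper, we show that the least squares property survives as an inequality. When the noise variables are sub-Gaussian and independent of the data, they explain no more of the Gehan loss, to first order, than they would explain of a residual norm with $n^*$ observations. The number $n^*$ is computed from the risk sets. The inequality holds in finite samples, for all sufficiently small submodels at once, and for every data set with a non-negligible uncensored fraction. Ties, outliers, misspecification and informative censoring are all allowed. We know of no earlier bound of this kind.

Without censoring, $n^*\approx 3\pi^2n/32$. With a small uncensored fraction $\theta$, it can be as small as a constant times $n\theta^{8/3}$, far below the number of events. Both values are approached in correctly specified models with independent censoring.

Section 2 defines the criteria and $n^*$. Section 3 states the inequality and its sharpness, and Section 4 applies it to variable selection. Examples are given in Section 5 and proofs in the appendices.

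## 2 Methods

### 2.1 Selection by the Gehan loss

For $\mathbf f\in\mathbb R^n$, define

$$D(\mathbf f)=\sum_{i\ne j}\Delta_i(f_j-f_i)_+,$$

where $x_+=\max(x,0)$ and $x_-=(-x)_+$. With residuals $\mathbf e(\boldsymbol\beta)=\mathbf Z-\mathbf X\boldsymbol\beta$, the Gehan loss is $L_G(\boldsymbol\beta)=D\{\mathbf e(\boldsymbol\beta)\}/n$. We call the $d\ge0$ columns of $\mathbf X$ the base model.

Let $\mathbf V$ be an $n\times p$ matrix of further variables. For $S\subseteq\{1,\ldots,p\}$ of size $s$, put

$$L(S)=\min_{\boldsymbol\beta,\mathbf b}D(\mathbf Z-\mathbf X\boldsymbol\beta-\mathbf V_S\mathbf b).$$

Thus the base coefficients are refitted for each $S$. We study the criteria

$$\mathrm{GCV}(S)=\frac{L(S)}{\{1-(d+s)/n\}^2},\qquad \mathrm{BIC}_\tau(S)=\log L(S)+\frac{\tau s\log p}{n}. \tag{2}$$

Up to a constant factor, the first is the statistic of Johnson (2008, Section 4.3) for a fit whose retained coefficients are not shrunk. Shrinkage is considered in Section 4.2. We say that a criterion *admits noise* if some non-empty $S$ has a strictly smaller value than $S=\emptyset$.

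### 2.2 Noise variables

The rows of $\mathbf V$ are independent copies of a sub-Gaussian vector with mean zero and covariance $\boldsymbol\Gamma$, and they are independent of $(\mathbf Z,\boldsymbol\Delta,\mathbf X)$. This is condition A2 in Appendix 1.

Adding constants or linear combinations of the columns of $\mathbf X$ to $\mathbf V$ does not change $L(S)$. The results therefore apply to normal pseudo variables that have been made orthogonal to $\mathbf X$. They also apply to the unimportant variables of a correlated normal design, provided that the outcome and censoring time depend on the covariates only through $\mathbf X$. In that case $\boldsymbol\Gamma$ is the conditional covariance given $\mathbf X$.

### 2.3 An effective sample size

Let $m=\sum_i\Delta_i$. Given an ordering $\sigma$ of the subjects, let $r_k$ be the number placed at or after the $k$-th uncensored subject, and write

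$$Q_\sigma=\sum_{k=1}^m(kr_k)^{1/2},\qquad P_\sigma=\sum_{k=1}^m r_k^2 .$$

Fix any minimizer $\widehat{\boldsymbol\beta}$ of $L_G$, and define

$$n^*=\min_\sigma\ 2Q_\sigma^2/P_\sigma . \tag{3}$$

The minimum is over the orderings in which $\mathbf e(\widehat{\boldsymbol\beta})$ is non-decreasing, so it serves only to break ties. Without censoring, $r_k=n-k+1$ and $n^*/n\to3\pi^2/32=0.925$.

## 3 Main Results

Write $h_s=(d+s)\log n+s\log p$. The first theorem treats the data as fixed, so all probabilities refer to $\mathbf V$.

**Theorem 1** *Fix $\varepsilon>0$. Suppose that $m\ge\theta_0n$ and that $\mathbf V$ is independent noise with sub-Gaussian constant $K$ (conditions A1–A2). There are constants $\kappa_0,\kappa_1>0$, depending only on $(\varepsilon,\theta_0,K)$, and a vector $\mathbf w$, depending only on the data, with*

$$\|\mathbf w\|\le1,\qquad \max_i w_i^2\le 3/(\theta_0^3n),$$

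*such that the following holds. Put $\chi_S^2=\|\boldsymbol\Gamma_{SS}^{-1/2}\mathbf V_S^T\mathbf w\|^2$. With probability at least $1-1/n$, every non-empty $S$ with $h_s\le\kappa_0n$ satisfies*

$$L(S)\ \ge\ L(\emptyset)\left\{1-(1+\varepsilon)\frac{\chi_S^2}{2n^*}-\kappa_1\frac{h_s^2}{n^2}\right\}. \tag{4}$$

**Remark 1.** For normal noise, $\chi_S^2$ is distributed as $\|\mathbf w\|^2\chi^2_s$. For fixed $d$ and $p$, the last term in (4) is $O(n^{-2}\log^2n)$. The theorem needs no density, no moment of the outcome, and no condition on $\mathbf X$ other than its dimension. The reason is that widely spread residuals make the loss large, while crowded residuals make it strongly curved. Lemma 1 in Appendix 2 quantifies this trade-off.

We next find how small $n^*$ can be at a given uncensored fraction $\theta\in(0,1]$. Call $y$ a *profile* if $y(u)=\theta-u+\gamma(u)$ on $(0,\theta)$, where $\gamma$ is a non-increasing step function with values in $[0,1-\theta]$. It represents the fraction at risk after a fraction $u$ has been seen to fail. Let $y_x$ be the profile with $\gamma(u)=(1-\theta)I(u<x)$, in which all censoring occurs at one moment. Define

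$$c[y]=\frac{8\left[\int_0^\theta\{uy(u)\}^{1/2}\,du\right]^2}{\int_0^\theta y(u)^2\,du},\qquad c(\theta)=\min_{0\le x\le\theta}c[y_x]. \tag{5}$$

Let $\mathcal M(\theta)$ be the class of models (1) with $d=0$, independent errors with a common smooth density, independent and identically distributed censoring times, $\mathrm{pr}(\Delta_i=1)=\theta$, and standard normal noise variables. The errors, censoring times and noise variables are mutually independent.

**Theorem 2** *(i) Every data set with $m/n=\theta>0$ has*

$$4n^*/n\ \ge\ c(\theta)\big/\{1+9/(n\theta^3)\}.$$

*(ii) The function $c$ is continuous, $c(1)=3\pi^2/8$, and $c(\theta)/\theta^{8/3}$ is bounded above and away from zero on $(0,1]$.*

*(iii) For every profile $y$ and every $\varepsilon>0$, there is a model in $\mathcal M(\theta)$ in which $4n^*/n\to_p c[y]$ and*

$$2n^*\{1-L(\{1\})/L(\emptyset)\}\to_d\nu\chi_1^2\quad\text{for some }\nu>1-\varepsilon .$$

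**Remark 2.** By part (iii), the factor $1+\varepsilon$ in (4) cannot be replaced by a number below one. This remains so if the model is correct and the limiting profile is prescribed.

## 4 Variable Selection

### 4.1 False selection by GCV and BIC

Let $\mathrm{GCV}^*$ be the first criterion in (2) with $n$ replaced by $32n^*/(3\pi^2)$. Without censoring, this replacement is asymptotically equal to $n$.

**Theorem 3** *Let the data be fixed or random, with $m/n\to_p\theta\in(0,1]$ and $d\log n=o(n^{1/2})$. Let $\mathbf V$ be independent noise satisfying A2 with fixed $K$.*

*(i) If $p$ is fixed and $\boldsymbol\Gamma$ is diagonal, then*

$$\limsup_{n\to\infty}\mathrm{pr}(\mathrm{GCV}\text{ admits noise})\le1-\mathrm{pr}\{\chi_1^2\le c(\theta)\}^p. \tag{6}$$

*No smaller bound holds throughout $\mathcal M(\theta)$.*

*(ii) Under the conditions of (i), $\mathrm{GCV}^*$ satisfies (6) with $3\pi^2/8$ in place of $c(\theta)$, for every $\theta$.*

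*(iii) Let $p\to\infty$, and consider sets of size at most $s_n\ge1$, where $s_n\log^2(np)=o(n\log p)$. If $\tau>4/c(\theta)$, then $\mathrm{pr}(\mathrm{BIC}_\tau\text{ admits noise})\to0$. If $0<\tau<4/c(\theta)$, this probability tends to one in some model in $\mathcal M(\theta)$.*

**Remark 3.** For $p=1$ and no censoring, the bound (6) is $\mathrm{pr}(\chi^2_1>3.701)=0.0544$. The Gehan version of GCV is then an asymptotic test of level at most 5.44% for every outcome distribution, although no scale parameter has been estimated. Censoring weakens this property, and $\mathrm{GCV}^*$ restores it.

### 4.2 Selection of λ

Johnson (2008) charges a shrunken coefficient only a fraction of a degree of freedom. To see the effect, take $p=1$ and minimize $n^{-2}D(\mathbf Z-\mathbf X\boldsymbol\beta-\mathbf Vb)+\lambda|b|$, leaving the base model unpenalized. His trace formula for the effective number of parameters becomes

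$$\mathrm{df}(\lambda)=d+\widehat A\big/\big(\widehat A+\lambda/|\widehat b_\lambda|\big),$$

with $\mathrm{df}(\lambda)=d$ if $\widehat b_\lambda=0$. Here $\widehat A$ is the estimated slope for $b$ after profiling out $\boldsymbol\beta$. The statistic $\mathrm{GCV}(\lambda)$ is the loss at this fit divided by $\{1-\mathrm{df}(\lambda)/n\}^2$. It admits noise if some $\lambda$ gives a smaller value than the base model.

In this subsection we assume the usual local quadratic expansion, condition A3. Its constants are the limiting loss $\ell$, the slope $A$ and the score variance $B$. Put

$$T=4A\ell/B .$$

**Theorem 4** *(i) Under A3, $\mathrm{GCV}$ in (2) admits noise with limiting probability $\mathrm{pr}(\chi_1^2>T)$. If also $\widehat A\to_pA$, then $\mathrm{GCV}(\lambda)$ admits noise with limiting probability $\mathrm{pr}(\chi_1^2>T/2)$.*

*(ii) If A2 and A3 hold and $m/n\to_p\theta>0$, then $T\ge c(\theta)$. The infimum of $T$ over such models is $c(\theta)$.*

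*(iii) Independence of noise and censoring cannot be dropped. For every $\theta\in(0,1)$ and $\varepsilon>0$, there is a model with $d=0$, a binary $V$, an outcome $Y$ independent of $(V,C)$, and $\mathrm{pr}(\Delta=1)=\theta$, in which A3 holds with $T<\varepsilon$.*

By part (iii), arbitrarily light censoring can make either version of GCV select an irrelevant variable with probability close to one, if that variable determines who is censored.

## 5 Examples

Lemma 2 in Appendix 3 gives $\ell$, $A$ and $B$ when $d=0$. Without censoring, the error density $\frac12\cos z$ on $[-\pi/2,\pi/2]$ has $T=3\pi^2/8$ and is least favourable. Normal errors give $T=12/\pi=3.82$, so the bound is nearly attained in the most familiar case.

For a censored example, let $Z$ be standard normal and let $\Delta$ be independent of $Z$ with mean $\theta$. This corresponds to independent censoring whose hazard is proportional to that of the outcome. Then $\ell=A=\theta/\sqrt\pi$ and $B=\theta/3$, so $T=12\theta/\pi$. Table 1 compares this example with the worst case.

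| Censored fraction $1-\theta$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| $c(\theta)$ | 3.70 | 2.10 | 1.01 | 0.36 | 0.06 |
| GCV, normal example | 0.051 | 0.08 | 0.13 | 0.22 | 0.38 |
| GCV, worst case | 0.054 | 0.15 | 0.31 | 0.55 | 0.80 |
| $\mathrm{GCV}(\lambda)$, worst case under A3 | 0.17 | 0.31 | 0.48 | 0.67 | 0.86 |

Table 1: The threshold $c(\theta)$ and limiting probabilities of admitting one independent noise variable. Entries are numerical evaluations of the formulae.

## 6 Remarks

For uncensored outcomes with a smooth density $f$ and distribution function $F$, the bound $T\ge3\pi^2/8$ is the Cauchy–Schwarz inequality $\int f^2\int F(1-F)\ge(\pi/8)^2$. This is in the tradition of the efficiency bounds of Hodges and Lehmann (1956) and Chernoff and Savage (1958), and we claim no novelty for it. Our contribution is the finite-sample inequality for arbitrary censored data with refitting, together with its exact dependence on the censoring.

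Several limits should be noted. The results concern the addition of noise to a base model and say nothing about the omission of important variables. Both models are fitted with the Gehan loss, so Buckley–James and log-rank fits are not covered. Condition A2 requires independent rows and hence excludes pseudo variables formed by permutation. Finally, $\mathrm{GCV}^*$ guards against the worst case and can be conservative. In the censored normal example, $4n^*/n\to_p3\pi^2\theta^2/8$, so its chi-squared threshold is $12/(\pi\theta)$.

## Appendix 1

### Regularity Conditions

A1. We require $m\ge\theta_0n$ for a constant $\theta_0>0$.

A2. The rows $\mathbf V_i$ are independent and identically distributed, and independent of $(\mathbf Z,\boldsymbol\Delta,\mathbf X)$. They have mean zero and nonsingular covariance $\boldsymbol\Gamma$, and $E\exp\{(\mathbf u^T\mathbf V_i)^2/K^2\}\le2$ whenever $\mathbf u^T\boldsymbol\Gamma\mathbf u=1$.

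A3. Here $p=1$ and $d$ is fixed. With $\Psi(b)=\min_{\boldsymbol\beta}D(\mathbf Z-\mathbf X\boldsymbol\beta-\mathbf Vb)$, we require $\Psi(0)/n^2\to_p\ell$ and, for each real $t$,

$$\Lambda_n(t):=\{\Psi(n^{-1/2}t)-\Psi(0)\}/n=-U_nt+At^2/2+o_p(1),$$

where $U_n\to_dN(0,B)$ and $\ell,A,B\in(0,\infty)$.

Condition A3 is the integrated form of asymptotic linearity of the Gehan statistic. Only Theorem 4 assumes it, and Lemma 2 verifies it in our examples.

## Appendix 2

### Proof of Theorem 1

**Lemma 1** *Let $\mathbf f$ be non-decreasing along an ordering $\sigma$, and let $t_1\le\cdots\le t_m$ be its values at the uncensored subjects. For $x>0$,*

$$\sum_{k,l=1}^m(x-|t_k-t_l|)_+\ \ge\ \frac{x^2Q_\sigma^2}{\{D(\mathbf f)^{1/2}+nx^{1/2}\}^2}.$$

*Proof.* Let $H(z)=\#\{k:t_k\le z\}$, $\bar H(z)=\#\{j:f_j>z\}$ and $N(z)=\#\{k:z<t_k\le z+x\}$. Then $\int H\bar H=D(\mathbf f)$ and $\int N=mx$, and the sum in the lemma equals $\int N^2$.

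If $z<t_k\le z+x$, then $k\le H(z)+N(z)$ and $r_k\le\bar H(z)\le n$. Hence $(kr_k)^{1/2}\le\{H(z)\bar H(z)\}^{1/2}+\{nN(z)\}^{1/2}$. Integrate over these $z$, sum over $k$, and apply the Cauchy–Schwarz inequality:

$$xQ_\sigma\le\int N(H\bar H)^{1/2}+n^{1/2}\int N^{3/2}\le\Big(\int N^2\Big)^{1/2}\{D(\mathbf f)^{1/2}+(nmx)^{1/2}\}.$$

Since $m\le n$, the lemma follows. ∎

If $L(\emptyset)=0$, the theorem is trivial. Otherwise rescale $\mathbf Z$ so that $L(\emptyset)=n^2$. Below, $C$ denotes constants depending only on $(\theta_0,K)$. We choose, in this order, a small $\delta$, a large $M\geq 1$, a small $\rho_1$, a large $\kappa_2$ and a small $\kappa_0$. Because $\log n\le h_s\le\kappa_0n$, the last choice also makes $n$ as large as we need.

Every ordering has $m-k+1\le r_k\le n$. Therefore

$$m^2/4\le Q_\sigma\le n^2,\qquad m^3/3\le P_\sigma\le n^3,\qquad n/C\le n^*\le Cn. \tag{A.1}$$

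*Step 1: an exact expansion.* Write $\widehat{\mathbf e}=\mathbf e(\widehat{\boldsymbol\beta})$. The subgradient condition at $\widehat{\boldsymbol\beta}$ provides numbers $\omega_{ij}\in[0,\Delta_i]$, equal to $\Delta_i$ if $\widehat e_j>\widehat e_i$ and to $0$ if $\widehat e_j<\widehat e_i$, with the following property. The vector $\mathbf g$ defined by $\mathbf g^T\mathbf f=\sum_{i\ne j}\omega_{ij}(f_j-f_i)$ satisfies $\mathbf X^T\mathbf g=0$. Thus $\mathbf g^T\mathbf e(\boldsymbol\beta)=n^2$ for all $\boldsymbol\beta$, and $|g_i|\le n$.

Put $\pi_{ij}=\Delta_i-\omega_{ij}+\omega_{ji}\ge0$. Then $\pi_{ij}+\pi_{ji}=\Delta_i+\Delta_j$ and

$$D(\mathbf f)=\mathbf g^T\mathbf f+\sum_{i\ne j}\pi_{ij}(f_j-f_i)_+ . \tag{A.2}$$

Define

$$G=\max\{\|\mathbf g\|,(m^3/3)^{1/2}\},\qquad\mathbf w=\mathbf g/G,\qquad a=n^*G^2/(2n^2).$$

The vector $\mathbf w$ has the stated properties, $G\le n^{3/2}$, and $n^2/C\le a\le Cn^2$.

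Fix $S$ and write $\mathbf b=\rho\mathbf u$, where $\rho\ge0$ and $\mathbf u^T\boldsymbol\Gamma_{SS}\mathbf u=1$. Let $\eta_{ij}=\mathbf u^T(\mathbf V_{iS}-\mathbf V_{jS})$ and $\mathbf e=\mathbf e(\boldsymbol\beta)$. By (A.2),

$$D(\mathbf e-\mathbf V_S\mathbf b)\ge n^2-\rho G\chi_S+\sum_{i\ne j}\pi_{ij}(e_j-e_i+\rho\eta_{ij})_+\ge n^2-\rho G\chi_S+\Xi, \tag{A.3}$$

where

$$\Xi=\sum_{i\ne j}\pi_{ij}\{\rho\bar\eta_{ij}-(e_j-e_i)_-\}_+,\qquad\bar\eta_{ij}=\min\{(\eta_{ij})_+,M\}.$$

The $\eta_{ij}$ have a common symmetric law with variance 2 and fourth moment at most $C$. We can therefore choose $M$ so that $1-\delta\le E\bar\eta_{ij}^2\le1$ for all $\mathbf u$.

*Step 2: the mean of $\Xi$.* Put $\rho_0=\kappa_2h_s/n$ with $\kappa_2\ge1/\delta$. Take $\rho_1\le\delta^2/M$, and take $\kappa_0$ small enough that $\rho_0\le\rho_1$. Let $\mathcal B=\{\boldsymbol\beta:D\{\mathbf e(\boldsymbol\beta)\}\le(1+\delta)n^2\}$. We claim that

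$$E\Xi\ge(1-C\delta)a\rho^2\qquad(\boldsymbol\beta\in\mathcal B,\ \rho_0\le\rho\le\rho_1). \tag{A.4}$$

Let $\sigma$ be an ordering in which $\mathbf e(\boldsymbol\beta)$ is non-decreasing. Write $i\prec j$ if $i$ comes first, and set $\Omega=\sum_{i\prec j}\pi_{ij}$.

Suppose first that $\Omega>\delta^2n^2$. Keeping only the terms with $i\prec j$ gives $E\Xi\ge\rho\Omega E\bar\eta_{12}\ge\rho\delta^2n^2/(2M)$. This exceeds $a\rho^2$ when $\rho_1$ is small.

Suppose next that $\Omega\le\delta^2n^2$. Keep only the pairs of uncensored subjects, for which $\pi_{ij}+\pi_{ji}=2$. Apply Lemma 1 with $x=\rho\bar\eta_{12}\le\delta^2$ and remove the diagonal terms:

$$E\Xi\ge\sum_{k\ne l}E(\rho\bar\eta_{12}-|t_k-t_l|)_+\ge\frac{(1-\delta)\rho^2Q_\sigma^2}{(1+2\delta)^2n^2}-n\rho . \tag{A.5}$$

Here $n\rho\le\delta n^2\rho^2\le C\delta a\rho^2$. It remains to compare $Q_\sigma^2/n^2$ with $a$.

Define $\mathbf g_\sigma$ by $\mathbf g_\sigma^T\mathbf f=\sum_{i\prec j}\Delta_i(f_j-f_i)$. If $i_k$ is the $k$-th uncensored subject and $R_k$ is its risk set, then $\mathbf g_\sigma=\sum_k(\mathbf 1_{R_k}-r_k\mathbf 1_{\{i_k\}})$. Each summand has entries adding to zero and is constant on the supports of the later summands. The summands are thus orthogonal, and

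$$\|\mathbf g_\sigma\|^2=\sum_kr_k(r_k-1)\le P_\sigma. \tag{A.6}$$

Also $(\mathbf g_\sigma-\mathbf g)^T\mathbf f=\sum_{i\prec j}\pi_{ij}(f_j-f_i)$. The vector $\mathbf g_\sigma-\mathbf g$ therefore has $L_1$ norm at most $2\Omega$, and its entries are at most $2n$ in absolute value. Hence $\|\mathbf g\|\le P_\sigma^{1/2}+2\delta n^{3/2}$.

Now let $\sigma'$ order the subjects by $\widehat{\mathbf e}$, with ties broken by $\sigma$. If $i\prec j$ and $\sigma'$ reverses this pair, then $\widehat e_i>\widehat e_j$ and so $\pi_{ij}=\Delta_i+\Delta_j$. The risk-set sizes of the uncensored subjects therefore change by at most $\Omega$ in total. Sorting two lists does not increase their $L_1$ distance, so $\sum_k|r_k-r_k'|\le\Omega$. It follows that

$$|Q_\sigma-Q_{\sigma'}|\le n\Omega^{1/2}\le\delta n^2,\qquad|P_\sigma-P_{\sigma'}|\le2n\Omega\le2\delta^2n^3.$$

Together with (A.1), these bounds give $G^2\le(1+C\delta)P_{\sigma'}$. Since $\sigma'$ is one of the orderings in (3),

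$$Q_\sigma^2\ge(1-C\delta)Q_{\sigma'}^2\ge(1-C\delta)n^*P_{\sigma'}/2\ge(1-C\delta)an^2,$$

where $C$ may change from one inequality to the next. Substitution in (A.5) proves (A.4).

*Step 3: a uniform lower bound.* We use the decomposition into independent pairs of Hoeffding (1963). The unordered pairs of subjects can be split into $n$ classes, each consisting of disjoint pairs. Each pair contributes to $\Xi$ a variable in $[0,2M\rho]$, and contributions within a class are independent. Hölder's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give

$$\log Ee^{-t\Xi}\le(-t+nM\rho t^2)E\Xi\qquad(t>0).$$

Taking $t=\delta/(2nM\rho)$ and using (A.4),

$$\mathrm{pr}\{\Xi\le(1-\delta)E\Xi\}\le\exp\{-\delta^2E\Xi/(4nM\rho)\}\le\exp\{-\delta^2\kappa_2h_s/(CM)\}. \tag{A.7}$$

We need two further tail bounds. First, the largest singular value of $\mathbf V_S\boldsymbol\Gamma_{SS}^{-1/2}$ is at most $n^{1/2}+C(s^{1/2}+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Theorem 4.6.1).

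Second, fix $\alpha\in(0,1)$. Condition A2 gives $\log E\exp(t\mathbf u^T\mathbf V_{iS})\le t^2/\{2(1-\alpha)\}$ for $|t|$ below a constant depending on $(\alpha,K)$. Apply Chernoff's bound to $\mathbf w^T\mathbf V_S\mathbf u$ on an $\alpha$-net of directions. Since $\|\mathbf w\|\le1$ and $\max_i|w_i|\le Cn^{-1/2}$, we obtain

$$\mathrm{pr}(\chi_S>x)\le(3/\alpha)^s\exp\{-(1-\alpha)^3x^2/2\}\qquad(0<x\le c_\alpha n^{1/2}), \tag{A.8}$$

where $c_\alpha>0$ depends on $(\alpha,\theta_0,K)$.

There are at most $p^s$ sets of size $s$. The two bounds, with $x^2$ a multiple of $h_s$, show that with probability at least $1-1/(2n)$ all sets with $h_s\le\kappa_0n$ satisfy

$$\sup_{\mathbf u}\|\mathbf V_S\mathbf u\|\le Cn^{1/2},\qquad\chi_S^2\le Ch_s. \tag{A.9}$$

We now discretize. Since $M\rho\le1$, the sum $\Xi$ depends on $\boldsymbol\beta$ only through the numbers $\min\{(e_j-e_i)_-,1\}$. Divide $\mathcal B$ into classes according to these numbers rounded down to multiples of $n^{-3}$. The classes are determined by the signs of at most $n^5$ affine functions on $\mathbb R^d$, so there are at most $(2n^5+1)^d$ of them. Choose one point from each class, an $n^{-3}$-net of $[\rho_0,\rho_1]$, and an $n^{-4}$-net of directions in the $\boldsymbol\Gamma_{SS}$ norm. None of these choices depends on $\mathbf V$.

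Including the choice of $S$, there are at most $\exp(Ch_s)$ combinations for each $s$. For large $\kappa_2$, (A.7) shows that with probability at least $1-1/(2n)$ all of them, for all admissible $s$, have $\Xi\ge(1-\delta)E\Xi$.

On the event (A.9), moving to the chosen point changes $\Xi$ and $a\rho^2$ by at most $CM/n$, whereas $a\rho^2\ge1/C$. Thus, with probability at least $1-1/n$, both (A.9) and

$$\Xi\ge(1-C\delta)a\rho^2 \tag{A.10}$$

hold for all admissible $S$, all $\mathbf u$, all $\boldsymbol\beta\in\mathcal B$ and all $\rho\in[\rho_0,\rho_1]$.

*Step 4: minimization.* Work on this event. The function $\Psi(\mathbf b)=\min_{\boldsymbol\beta}D\{\mathbf e(\boldsymbol\beta)-\mathbf V_S\mathbf b\}$ is convex, and $\Psi(0)=n^2$.

The function $D$ is subadditive and satisfies $D(\mathbf f)\le n^{3/2}\|\mathbf f\|$. For $\boldsymbol\beta\notin\mathcal B$ and $\rho\le\rho_1$, (A.9) therefore gives

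$$D(\mathbf e-\mathbf V_S\mathbf b)\ge(1+\delta)n^2-Cn^2\rho_1\ge n^2$$

when $\rho_1$ is small. Combining this with (A.3) and (A.10),

$$n^2-\Psi(\rho\mathbf u)\le\{\rho G\chi_S-(1-C\delta)a\rho^2\}_+\qquad(\rho_0\le\rho\le\rho_1).$$

Since $G\chi_S\le C\kappa_0^{1/2}n^2$, the right side vanishes at $\rho_1$ when $\kappa_0$ is small. Convexity then gives $\Psi(\rho\mathbf u)\ge n^2$ for all $\rho\ge\rho_1$. For $\rho\le\rho_0$, (A.3) gives $n^2-\Psi(\rho\mathbf u)\le\rho_0G\chi_S$. Consequently,

$$1-\frac{L(S)}{L(\emptyset)}\le\max\left\{\frac{\chi_S^2}{2(1-C\delta)n^*},\ \frac{\kappa_2h_s\chi_S}{n^{3/2}}\right\}.$$

The second entry is at most $\chi_S^2/(2n^*)+\kappa_2^2h_s^2n^*/(2n^3)$. Using $n^*\le Cn$ and taking $\delta$ small proves (4). ∎

## Appendix 3

### Proof of Theorem 2

We use the convexity lemma (Pollard, 1991): random convex functions that converge pointwise in probability to a fixed function converge uniformly on compact sets, in probability. Under A3, apply it to $\Lambda_n(t)+U_nt$. This gives $\min_t\Lambda_n(t)=-U_n^2/(2A)+o_p(1)$, and hence

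$$n\{1-L(\{1\})/L(\emptyset)\}=(2/T)\,U_n^2/B+o_p(1). \tag{A.11}$$

**Lemma 2** *Let $d=0$. Let the $(Z_i,\Delta_i)$ be independent and identically distributed, with $E|Z_1|<\infty$ and $E\Delta_1>0$. Suppose that $Z_1$ has bounded subdensities $\phi_1$ and $\phi_0$ on $\{\Delta_1=1\}$ and $\{\Delta_1=0\}$, and put $\phi=\phi_0+\phi_1$. Let $\mathbf V$ satisfy A2 with $p=1$ and unit variance. Then A3 holds with $U_n=n^{-3/2}\mathbf g^T\mathbf V$ and*

$$\ell=E\Delta_1(Z_2-Z_1)_+,\qquad A=2\int\phi_1\phi,\qquad B=\int\mathrm{pr}(Z_1\ge z)^2\phi_1(z)\,dz .$$

*Moreover, if $b_n\to0$, $nb_n\to\infty$ and $x\ge0$ is fixed, the sum*

$$R_n(x)=\sum_{Z_i<Z_j}(\Delta_i+\Delta_j)\{b_n(V_j-V_i+x)-(Z_j-Z_i)\}_+$$

*satisfies $R_n(x)/(nb_n)^2\to_pA\,E(V_2-V_1+x)_+^2/2$.*

*Proof.* The function $\psi(v)=\int\{\phi_1(z)\phi(z+v)+\phi(z)\phi_1(z+v)\}\,dz$ is bounded and continuous, with $\psi(0)=A$. We have

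$$ER_n(x)=n(n-1)b_n^2\int_0^\infty E(V_2-V_1+x-v)_+\,\psi(b_nv)\,dv,$$

so dominated convergence gives the limit of the mean. The sum is a $U$-statistic. Its kernel has second moment $O(b_n^3)$, and the conditional mean of the kernel given one subject has second moment $O(b_n^4)$. Thus $\mathrm{var}\,R_n(x)=O(n^3b_n^4+n^2b_n^3)=o(n^4b_n^4)$, which proves the last assertion.

By (A.2), $D(\mathbf Z-b_n\mathbf V)=D(\mathbf Z)-b_n\mathbf g^T\mathbf V+R_n(0)$, and the same holds with $-\mathbf V$ in place of $\mathbf V$. This gives the expansion in A3. The law of large numbers for $U$-statistics gives $D(\mathbf Z)/n^2\to_p\ell$. The identity in (A.6) and the Glivenko–Cantelli theorem give $\|\mathbf g\|^2/n^3\to_pB$. Since $|g_i|\le n$, Lyapunov's theorem, applied conditionally on the data, gives $U_n\to_dN(0,B)$. ∎

We first prove part (i). Every profile is almost everywhere a finite mixture $y=\sum_j\alpha_jy_{x_j}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. The functional $J(y)=\int_0^\theta\{uy(u)\}^{1/2}du$ is concave and the $L_2$ norm is convex. Hence

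$$J(y)\ge\sum_j\alpha_jJ(y_{x_j})\ge\{c(\theta)/8\}^{1/2}\sum_j\alpha_j\|y_{x_j}\|_2\ge\{c(\theta)/8\}^{1/2}\|y\|_2,$$

that is, $c[y]\ge c(\theta)$.

Given an ordering, let $\gamma(u)=\{r_k-(m-k+1)\}/n$ for $(k-1)/n<u\le k/n$. This defines a profile with $y(u)\le r_k/n\le y(u)+1/n$ on that interval. Therefore $Q_\sigma\ge n^2J(y)$ and $P_\sigma\le n^3(\|y\|_2^2+3/n)$. Since $\|y\|_2^2\ge\theta^3/3$, part (i) follows.

To prove part (ii), note that $c[y_x]$ is jointly continuous in $(\theta,x/\theta)\in(0,1]\times[0,1]$, so $c$ is continuous. At $\theta=1$ the only profile is $1-u$, for which $J=\pi/8$ and $\|y\|_2^2=1/3$. In general,

$$J(y_x)\asymp x^{3/2}+\theta^2,\qquad\|y_x\|_2^2=\{1-(1-x)^3+(\theta-x)^3\}/3\asymp x+\theta^3,$$

with absolute constants. Thus $c[y_x]\asymp(x^3+\theta^4)/(x+\theta^3)$. This ratio is at least $\theta^{8/3}/2$, as one sees by separating $x\le\theta^{4/3}$ from $x>\theta^{4/3}$. At $x=\theta^{4/3}$ it is at most $2\theta^{8/3}$.

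To prove part (iii), let $\gamma$ be constant on the intervals $(u_{j-1},u_j)$, $j=1,\ldots,l$. Fix $\delta>0$ and define

$$z(u)=j\delta+\int_0^u\{vy(v)\}^{-1/2}\,dv\qquad(u_{j-1}<u<u_j).$$

The integral is finite because $y(v)\ge\theta-v$. Let $\phi_1$ be the density of the image of Lebesgue measure under $z$, so that $\phi_1\{z(u)\}=\{uy(u)\}^{1/2}$.

There are gaps of length $\delta$ before, between and after the $l$ pieces of $\phi_1$. In these gaps place a smooth $\phi_0$ whose masses are, respectively, $1-\theta-\gamma(0+)$, the sizes of the jumps of $\gamma$, and $\gamma(\theta-)$. Then $\mathrm{pr}\{Z\ge z(u)\}=y(u)$ and $\phi_0\phi_1=0$. Lemma 2 gives

$$A=2J(y),\qquad B=\|y\|_2^2,\qquad\ell=\int\mathrm{pr}(Z\le z,\Delta=1)\,\mathrm{pr}(Z>z)\,dz\le J(y)+l\delta .$$

Hence $T\le c[y]\{1+l\delta/J(y)\}$.

Replace each piece of $\phi_1$ by a close smooth approximation in $L_2$, with the same mass and supported in the same interval. This leaves the profile and $B$ unchanged, and it changes $A$ and $\ell$ arbitrarily little. As in Tsiatis (1975), take $Y$ and $C$ independent with hazards $\phi_1(z)/\mathrm{pr}(Z\ge z)$ and $\phi_0(z)/\mathrm{pr}(Z\ge z)$, and put any remaining mass smoothly to the right of the support of $Z$. The resulting model lies in $\mathcal M(\theta)$ and has these subdensities.

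The Glivenko–Cantelli theorem gives $4n^*/n\to_pc[y]$, and (A.11) gives the stated limit with $\nu=c[y]/T$. We can make $T$ smaller than any prescribed number above $c[y]$, so $\nu>1-\varepsilon$ is attainable. ∎

## Appendix 4

### Proof of Theorem 3

We condition on the data and apply Theorem 1 with $\theta_0=\theta/2$. If $L(\emptyset)=0$, no criterion admits noise, so assume $L(\emptyset)>0$.

For parts (i) and (ii), rescale so that $\boldsymbol\Gamma$ is the identity, and put $\boldsymbol\zeta=\mathbf V^T\mathbf w$. If $\mathrm{GCV}(S)<\mathrm{GCV}(\emptyset)$, then $1-L(S)/L(\emptyset)>\{2s+o(1)\}/n$. Now $h_s^2=o(n)$ and $\chi_S^2=\sum_{j\in S}\zeta_j^2$. Outside an event of probability at most $1/n$, (4) therefore implies

$$(1+\varepsilon)\max_j\zeta_j^2\ge4n^*/n-o(1)\ge c(\theta)-o_p(1),$$

where the last step uses Theorem 2. For $\mathrm{GCV}^*$, the same argument gives the lower bound $3\pi^2/8-o(1)$.

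Along any sequence of data sets with $\|\mathbf w\|\to v\le1$, Lyapunov's theorem gives $\boldsymbol\zeta\to_dN(0,v^2\mathbf I)$. The Gaussian probability of the displayed event is largest at $v=1$. Letting $\varepsilon\downarrow0$ proves both upper bounds.

For sharpness, use the models of Appendix 3 with a profile attaining (5), so that $T$ is below any prescribed number exceeding $c(\theta)$. Given the data, the $p$ scores are independent and normal. By (A.11), some singleton beats the base model with limiting probability $1-\mathrm{pr}(\chi_1^2\le T)^p$.

For part (iii), the growth conditions give $h_s=o(n)$ and $h_s^2=o(ns\log p)$, uniformly in $s\le s_n$. Choose $\alpha$ with $(1-\alpha)^3(1+\varepsilon)>1$. By (A.8), the probability that some $S$ has $\chi_S^2>2(1+\varepsilon)s\log p$ is at most

$$\sum_{s\ge1}\big\{(3/\alpha)\,p^{1-(1-\alpha)^3(1+\varepsilon)}\big\}^s\to0 .$$

Theorems 1 and 2 now show that, with probability tending to one,

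$$\log\frac{L(\emptyset)}{L(S)}\le(1+\varepsilon)^3\,\frac{4}{c(\theta)}\,\frac{s\log p}{n}$$

for all these $S$. This proves the first assertion.

For the second, take a model from Appendix 3 with $T<4/\tau$. Let $\mathbf v$ be the column of $\mathbf V$ with the largest value of $\zeta=\mathbf g^T\mathbf v/\|\mathbf g\|$. Then $\zeta/(2\log p)^{1/2}\to_p1$. Let $\xi$ be an independent standard normal variable, and put $\mathbf v'=\mathbf v+(\xi-\zeta)\mathbf g/\|\mathbf g\|$.

Given the data, the components of the columns orthogonal to $\mathbf g$ are independent of their scores. Hence $\mathbf v'$ is standard normal and independent of the data. Also $\max_i|v_i-v_i'|\to_p0$, because $\log p=o(n)$.

Take $b_n=(2B\log p/n)^{1/2}/A$. For each $x>0$, with probability tending to one,

$$D(\mathbf Z)-D(\mathbf Z-b_n\mathbf v)\ge b_n\|\mathbf g\|\zeta-R_n(x),$$

where $R_n(x)$ is computed from $\mathbf v'$. Apply Lemma 2 and let $x\downarrow0$. The left side is then at least $\{1-o_p(1)\}nB\log p/A$. The relative reduction in loss is thus at least $\{1-o_p(1)\}4\log p/(Tn)$, which exceeds $\tau\log p/n$ with probability tending to one. ∎

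### Proof of Theorem 4

The first limit in part (i) follows from (A.11). For the second, put $\mu=n^{1/2}\lambda$, so that $t=n^{1/2}\widehat b_\lambda$ minimizes $\Lambda_n(t)+\mu|t|$. By the convexity lemma and comparison with difference quotients, the one-sided derivatives of $\Lambda_n$ equal $-U_n+At+o_p(1)$, uniformly on compact sets.

A non-zero minimizer has $\Lambda_n(t)\le0$, so it is $O_p(1)$ uniformly in $\mu$. Its first-order condition gives $A|t|+\mu=|U_n|+o_p(1)$. Uniformly over such minimizers,

$$\mathrm{df}(\lambda)-d=\{1+o_p(1)\}A|t|/|U_n| .$$

The fit beats the base model exactly when $-\Lambda_n(t)>\{2\ell+o_p(1)\}\{\mathrm{df}(\lambda)-d\}$. Convexity gives $-\Lambda_n(t)\le\{|U_n|+o_p(1)\}|t|$, so this requires $U_n^2>2A\ell+o_p(1)$.

Conversely, fix $x\in(0,1)$ and take $\mu=(1-x)|U_n|$. Then $t=xU_n/A+o_p(1)$, and the fit beats the base model if $(1-x/2)U_n^2>2A\ell+o_p(1)$. Letting $x\downarrow0$ gives the limit $\mathrm{pr}(\chi_1^2>T/2)$.

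Part (ii) follows by comparing the first limit in part (i) with (6) for $p=1$. The models of Appendix 3 show that the infimum is $c(\theta)$.

To prove part (iii), fix a smooth density $f_0$ supported on $[-1,0]$ and a small $q\in(0,\theta)$. Give $Y$ the density $qf_0$ on $[-1,0]$, and spread its remaining mass smoothly over $[3q,4q]$. Let $V$ be the standardized indicator of a subgroup with probability $(1-\theta)/(1-q)$, and let $C'$ have a smooth density on $[q,2q]$. Take $Y$, $V$ and $C'$ independent. Set $C=C'$ in the subgroup and $C=5$ outside it. Then $\mathrm{pr}(\Delta=1)=\theta$.

All subjects observed beyond $2q$ have the same value of $V$. For small $|b|$, the difference $D(\mathbf Z-b\mathbf V)-D(\mathbf Z)$ is therefore the same as if every subject were censored by $C'$. Lemma 2 applies to those modified data and gives

$$A=2q^2\int f_0^2,\qquad B=\{1-(1-q)^3\}/3\ge q/3 .$$

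For the actual data, $0<\ell\le E(Y_2-Y_1)_+\le6q$. Thus A3 holds with $T\le144q^2\int f_0^2$, which tends to zero with $q$. ∎
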